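# Approximate Homotopy for Full Conformal Prediction: A Short Proof by Averaging Two Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a full conformal prediction set can be recovered from finitely many inexact model fits? For a smooth convex loss, Ndiaye and Takeuchi showed that $O(1/\sqrt\epsilon)$ fits give an $\epsilon$-solution for every candidate label in a given range, and that these solutions enclose the exact conformal set between two explicit sets. We prove both facts by averaging two fits. Averaging neighboring fits gives the complexity bound. Averaging an approximate fit with an exact one gives the enclosure, with the original constant. Neither argument uses a dual problem, a subgradient or a cited theorem, and both need weaker hypotheses than the original ones.

## 1 Introduction

Conformal prediction [14] turns a regression method into a prediction set with finite-sample coverage. Given observations $\mathcal D_n=\{(x_i,y_i)\}_{i\in[n]}$ and a new input $x_{n+1}$, it keeps a candidate label $z$ if the pair $(x_{n+1},z)$ looks typical once the model has been refitted with that pair included. For real labels, this calls for a continuum of fits.

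Ndiaye and Takeuchi [9] replace this continuum by a finite path of approximate solutions. Their main result is stated in three propositions:

1. a step size for the path, from which they deduce a complexity bound;
2. a coverage guarantee;
3. an enclosure of the exact conformal set.

We prove these under the same numbers.

**Contributions.**

- We prove the enclosure (Proposition 3) by evaluating the objective at one midpoint. The original proof needs a small duality gap and a dual feasible gradient. Ours applies to every $\epsilon$-solution.
- We prove the complexity bound by one chain of inequalities (Lemma 1), for every convex regularizer and every solver. We also obtain the step size (Proposition 1) by an argument that is not restricted to the initial point of the path.
- We make explicit what the original statements require. Coverage of the uninflated set (Proposition 2) needs the usual conformal $p$-value and a symmetric fit. Reusing a fit without interpolation needs a condition on the dual vector. Section 5 shows that the claims are false without these provisos. Our proof of Proposition 2 is the standard one.

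**Notation.** We write $[n]=\{1,\dots,n\}$, $X=[x_1,\dots,x_{n+1}]^\top$ and $Y_z=(y_1,\dots,y_n,z)$. The norm $\|\cdot\|$ is Euclidean, and $\partial_1,\partial_2$ are partial derivatives. The conjugate of a function $F$ is $F^*(v)=\sup_b\{\langle v,b\rangle-F(b)\}$. For the loss, it is taken in the second argument.

## 2 Background and Problem Setup

Let $\ell$ be a convex differentiable loss on $\mathbb R\times\mathbb R$, let $\Omega$ be a convex regularizer on $\mathbb R^p$, and let $\lambda>0$. For a candidate $z$, the augmented problem is

$$
\hat\beta(z)\in\operatorname*{argmin}_{\beta\in\mathbb R^p}P_z(\beta),\qquad 
P_z(\beta):=\sum_{i=1}^{n+1}\ell(Y_{z,i},x_i^\top\beta)+\lambda\Omega(\beta).
$$

As in [9], a minimizer is assumed to exist. A vector $\beta$ is an *$\epsilon$-solution at $z$* if $P_z(\beta)\le P_z(\hat\beta(z))+\epsilon$.

The loss is *$\nu$-smooth*, with $\nu>0$, if for all real $a,b,h$,

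$$
\ell(a+h,b)\le \ell(a,b)+h\,\partial_1\ell(a,b)+\tfrac\nu2h^2, \tag{1}
$$

$$
\ell(a,b+h)\le \ell(a,b)+h\,\partial_2\ell(a,b)+\tfrac\nu2h^2. \tag{2}
$$

Like [9], we use (1) for the path and (2) for the enclosure. That paper also assumes $\ell\ge0$ and $\ell(a,a)=0$. We need this only when discussing its initial point.

**Examples.** Any loss $\ell(a,b)=\phi(a-b)$ with $\phi$ convex and $\phi'$ being $\nu$-Lipschitz qualifies. This includes the quadratic, Huber and log-cosh losses.

### 2.1 Conformal Prediction

Fix a conformity measure $\psi$ and a level $\alpha\in(0,1)$. The exact scores are $\hat R_i(z)=\psi(Y_{z,i},x_i^\top\hat\beta(z))$. The typicalness of $z$ and the exact conformal set are

$$
\hat\pi(z)=\frac1{n+1}\sum_{i=1}^{n+1}\mathbb 1_{\hat R_i(z)\ge \hat R_{n+1}(z)},\qquad 
\hat\Gamma^{(\alpha)}=\{z:\hat\pi(z)>\alpha\}. \tag{3}
$$

Replacing $\hat\beta(z)$ by an $\epsilon$-solution $\beta(z)$ defines $R_i(z)$, $\pi(z,\epsilon)$ and $\Gamma^{(\alpha,\epsilon)}$. All scores are assumed measurable in the data.

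Formula (3) is the one used in [9, Section 4.2]. That paper also writes $\hat\pi$ as one minus a normalized rank, which amounts to a strict inequality in the indicator. The enclosure holds for both versions (Section 6.2), but coverage requires (3).

**Existing Approaches for Enclosing a Conformal Set.** Passing from bounds on the scores to inner and outer sets is straightforward [7, 9, 13]. The work lies in bounding the scores.

In [9], the scores are identified with dual variables through the primal–dual optimality relations. The dual objective is strongly concave because the conjugate of a smooth function is strongly convex. Dual optimality and weak duality then give the bound.

The closest primal argument we know is that of Xiao and Zhang [15, Lemma 1]. They bound gradient differences by the optimization error, using co-coercivity and a subgradient optimality condition. The later enclosures in [7, 13] rest on algorithmic stability, which requires further hypotheses such as strong convexity.

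## 3 Homotopy Algorithm

Fix $0\le\epsilon_0<\epsilon$ and set

$$
s_\epsilon=\sqrt{\tfrac2\nu(\epsilon-\epsilon_0)}.
$$

> **Algorithm 1.**
> 1. Choose a grid spanning $[y_{\min},y_{\max}]$ with spacing at most $2s_\epsilon$.
> 2. Compute an $\epsilon_0$-solution at each grid point.
> 3. Define $\beta(z)$ by linear interpolation between the grid points.

The grid of [9], which has spacing $s_\epsilon$, is one admissible choice.

Let $\beta_1,\beta_2$ be $\epsilon_0$-solutions at $z_1,z_2$. For $t\in[0,1]$, put $z=tz_1+(1-t)z_2$ and $\hat\beta=\hat\beta(z)$. Then

$$
\begin{aligned}
P_z\big(t\beta_1+(1-t)\beta_2\big)
&\le tP_{z_1}(\beta_1)+(1-t)P_{z_2}(\beta_2)\\
&\le tP_{z_1}(\hat\beta)+(1-t)P_{z_2}(\hat\beta)+\epsilon_0\\
&\le P_z(\hat\beta)+\tfrac\nu2\,t(1-t)(z_1-z_2)^2+\epsilon_0 .
\end{aligned}
$$

The first line is convexity in $(z,\beta)$. The second is the definition of an $\epsilon_0$-solution. The third applies (1) twice around $z$, and the two linear terms cancel. Since $t(1-t)\le1/4$, we have proved the following.

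**Lemma 1.** *Assume (1). If $|z_1-z_2|\le 2s_\epsilon$, then the linear interpolation of $\epsilon_0$-solutions at $z_1$ and $z_2$ is an $\epsilon$-solution at every point between them.*

**Complexity.** With spacing $2s_\epsilon$, the number of steps after the first fit is

$$
T_\epsilon=\left\lceil\frac{y_{\max}-y_{\min}}{2s_\epsilon}\right\rceil
\le\left\lceil\frac{y_{\max}-y_{\min}}{s_\epsilon}\right\rceil .
$$

The right side is the bound of [9]. It is $O(1/\sqrt\epsilon)$ for a fixed ratio $\epsilon_0/\epsilon$.

**Reusing a Fit without Interpolation.** The step size in [9] is stated for the duality gap. Lemma 1 already supplies the $\epsilon$-solutions that the enclosure needs, but we prove this form too. Define

$$
\operatorname{Gap}_z(\beta,\theta)=P_z(\beta)+\sum_{i=1}^{n+1}\ell^*(Y_{z,i},-\lambda\theta_i)+\lambda\Omega^*(X^\top\theta).
$$

The definition of the conjugates gives $\operatorname{Gap}_z(\hat\beta(z),\theta)\ge0$. Hence $\operatorname{Gap}_z(\beta,\theta)\ge P_z(\beta)-P_z(\hat\beta(z))$.

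Fix a pair $(\beta,\theta)$ with finite gap at $z_0$. Put $u=x_{n+1}^\top\beta$ and $v=-\lambda\theta_{n+1}$. Up to a constant independent of $z$, the gap equals

$$
G(z)=\ell(z,u)+\ell^*(z,v)-uv=\sup_b\{\ell(z,u)+v(b-u)-\ell(z,b)\}.
$$

Taking $b=u$ shows that $G(z_0)\ge0$. If $v=\partial_2\ell(z_0,u)$, then (1) and convexity give

$$
\begin{aligned}
\ell(z,u)&\le\ell(z_0,u)+(z-z_0)\,\partial_1\ell(z_0,u)+\tfrac\nu2(z-z_0)^2,\\
\ell(z,b)&\ge\ell(z_0,u)+(z-z_0)\,\partial_1\ell(z_0,u)+v(b-u).
\end{aligned}
$$

Subtracting yields $G(z)\le\frac\nu2(z-z_0)^2$, which proves the next statement.

**Proposition 1.** *Assume (1), and suppose that*

$$
-\lambda\theta_{n+1}=\partial_2\ell(z_0,x_{n+1}^\top\beta). \tag{4}
$$

*Then, for every $z$,*

$$
\operatorname{Gap}_z(\beta,\theta)\le\operatorname{Gap}_{z_0}(\beta,\theta)+\tfrac\nu2(z-z_0)^2 .
$$

*In particular, a gap of at most $\epsilon_0$ at $z_0$ remains at most $\epsilon$ for $|z-z_0|\le s_\epsilon$.*

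Proposition 1 of [9] concerns the initial point $z_0=x_{n+1}^\top\beta$, with $\theta$ proportional to the gradient of the loss. Both sides of (4) then vanish, so it is a special case.

Condition (4) also holds at every grid point when $-\lambda\theta$ equals the gradient of the loss. This is the dual vector of [9] for strongly convex $\Omega$. In that case, if the grid fits have gap at most $\epsilon_0$, step 3 of Algorithm 1 may simply return the fit at the nearest grid point.

**Related Works on Approximate Homotopy.** Approximate paths with $O(1/\sqrt\epsilon)$ pieces appear in [5, 8]. Interpolating the optimizers of a jointly convex problem is a known device in multiparametric programming [2]. Interpolated fits have also been used for conformal prediction [7, 10]. Exact paths are available for Ridge [12] and the Lasso [6].

## 4 Practical Computation of a Conformal Prediction Set

### 4.1 Conformal Sets Directly Based on Approximate Solutions

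Call the scores *symmetric* if permuting the observations $(x_i,y_i)_{i\in[n+1]}$ permutes $(R_i(y_{n+1}))_{i\in[n+1]}$ in the same way. This holds whenever the fit does not depend on the order of the augmented data, a property that the proof in [9] relies on.

**Proposition 2.** *If the observations are exchangeable and the scores are symmetric, then for every $\psi$ and every $\epsilon\ge0$,*

$$
\mathbb P\big(y_{n+1}\in\Gamma^{(\alpha,\epsilon)}\big)\ge1-\alpha .
$$

The classical counting proof [1, 14] is given in the appendix. A homotopy treats the last label differently from the others, so its scores need not be symmetric. The outer set constructed next is valid for any solver.

### 4.2 Wrapping the Exact Conformal Set

**Gradient Based Conformity Measures.** Fix $z$, an $\epsilon$-solution $\beta$ and a minimizer $\hat\beta$. Write

$$
f(w)=\sum_{i=1}^{n+1}\ell(Y_{z,i},w_i),\qquad g=\nabla f(X\beta),\qquad \hat g=\nabla f(X\hat\beta).
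$$

Following [9], take the scores $R_i=|g_i|$ and $\hat R_i=|\hat g_i|$.

Shifting the two prediction vectors in opposite directions leaves their midpoint unchanged. So, for every $h\in\mathbb R^{n+1}$,

$$
\begin{aligned}
2P_z(\hat\beta)&\le 2P_z\Big(\frac{\beta+\hat\beta}2\Big)\\
&\le f(X\beta-h)+f(X\hat\beta+h)+\lambda\Omega(\beta)+\lambda\Omega(\hat\beta)\\
&\le P_z(\beta)+P_z(\hat\beta)-\langle g-\hat g,h\rangle+\nu\|h\|^2 .
\end{aligned}\tag{5}
$$

The three steps use minimality, convexity and (2), in that order. Choosing $h=(g-\hat g)/(2\nu)$ proves the following.

**Lemma 2.** *Under (2), every $\epsilon$-solution satisfies $\|g-\hat g\|^2\le4\nu\epsilon$.*

With this $h$, the last two steps of (5) rederive the midpoint case of a classical strengthening of Jensen's inequality [11, Theorem 2.1.5].

Set $\tau=2\sqrt{2\nu\epsilon}$, which is the margin of [9]. For $i\in[n]$, Lemma 2 gives

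$$
\big|(R_i-R_{n+1})-(\hat R_i-\hat R_{n+1})\big|
\le|g_i-\hat g_i|+|g_{n+1}-\hat g_{n+1}|
\le\sqrt2\,\|g-\hat g\|\le\tau. \tag{6}
$$

For $i=n+1$, the left side is zero. Now define

$$
\underline\pi(z,\epsilon)=\frac1{n+1}\sum_{i=1}^{n+1}\mathbb 1_{R_i(z)\ge R_{n+1}(z)+\tau},\qquad
\overline\pi(z,\epsilon)=\frac1{n+1}\sum_{i=1}^{n+1}\mathbb 1_{R_i(z)\ge R_{n+1}(z)-\tau}.
$$

Let $\underline\Gamma^{(\alpha,\epsilon)}$ and $\overline\Gamma^{(\alpha,\epsilon)}$ be the sets on which these functions exceed $\alpha$.

**Proposition 3.** *Assume (2), use gradient based scores, and let $\beta(z)$ be any $\epsilon$-solution at each $z$. Then*

$$
\underline\pi(z,\epsilon)\le\hat\pi(z)\le\overline\pi(z,\epsilon),\qquad
\underline\Gamma^{(\alpha,\epsilon)}\subset\hat\Gamma^{(\alpha)}\subset\overline\Gamma^{(\alpha,\epsilon)} .
$$

*If the observations are exchangeable, then $\mathbb P\big(y_{n+1}\in\overline\Gamma^{(\alpha,\epsilon)}\big)\ge1-\alpha$.*

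The short deduction from (6) is in the appendix. This subsection uses convexity of $\ell$ only in its second argument.

**Choice of the Range.** The enclosure is pointwise in $z$, so the fits of Algorithm 1 provide it throughout $[y_{\min},y_{\max}]$. Discarding the candidates outside this range lowers coverage by at most $\mathbb P(y_{n+1}\notin[y_{\min},y_{\max}])$. For the range of the observed labels, used in [6, 9], exchangeability bounds this probability by $2/(n+1)$.

## 5 Numerical Examples

These examples can be checked by hand. They delimit the statements and are not used in the proofs. The loss is $\ell(a,b)=(a-b)^2/2$, so $\nu=1$ and the scores are absolute residuals.

**Coverage Needs Formula (3).** Suppose that the scores are exchangeable and almost surely distinct. The rank of the last score is then uniform on $[n+1]$, and

$$
\mathbb P\Big(1-\frac{\mathrm{Rank}}{n+1}>\alpha\Big)=\frac{\lceil(n+1)(1-\alpha)\rceil-1}{n+1}<1-\alpha .
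$$

**Proposition 2 Needs Symmetry.** Let $x_1,\dots,x_{n+1}$ be a uniformly random ordering of the canonical basis of $\mathbb R^{n+1}$, and let every label equal $1$. These observations are exchangeable and identically distributed. Take $\lambda\Omega(\beta)=\|\beta\|^2/2$.

With exact fits, the grid of [9] starts at $0$ and consists of multiples of $s_\epsilon$. Choose $s_\epsilon=1/(k+1/4)$ for an integer $k\ge1$. The grid point nearest to the true label is then $z'=ks_\epsilon<1$, which is also its left neighbor. Reusing the fit at $z'$ gives

$$
R_i(1)=\tfrac12\quad(i\in[n]),\qquad R_{n+1}(1)=1-\tfrac{z'}2>\tfrac12 .
$$

Thus $\pi(1,\epsilon)=1/(n+1)$. For $\alpha\ge1/(n+1)$, the uninflated set has coverage zero, and $\epsilon$ can be taken arbitrarily small. Undercoverage caused by rounding only the test label is also observed in [3].

**Reusing a Fit Can Fail without (4).** Let $p=1$, $\lambda=1$ and $\Omega=|\cdot|$. Take $x_i=y_i=0$ for $i\in[n]$ and $x_{n+1}=1$, so that $P_z(\beta)=(z-\beta)^2/2+|\beta|$.

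At $z=\pm1$, consider the fits $\beta=\pm5$. The rescaled dual vectors of [9] have $\theta_{n+1}=\mp1$, and both gaps equal $\epsilon_0=14.5$. For $\epsilon=16.5$ we get $s_\epsilon=2$, so these two points are one step apart. At $z=0$, however, both fits have error $17.5>\epsilon$. Their average is the exact solution.

## References

[1] A. N. Angelopoulos, R. F. Barber and S. Bates. Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.

[2] A. Bemporad and C. Filippi. An algorithm for approximate multiparametric convex programming. *Computational Optimization and Applications*, 2006.

[3] A. Bhattacharyya, B. Zhang and R. F. Barber. Approximating full conformal prediction: distribution free guarantees via the tournament correction. arXiv:2605.29200, 2026.

[4] W. Chen, K.-J. Chun and R. F. Barber. Discretized conformal prediction for efficient distribution-free inference. *Stat*, 2018.

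[5] J. Giesen, J. K. Müller, S. Laue and S. Swiercy. Approximating concavely parameterized optimization problems. *NeurIPS*, 2012.

[6] J. Lei. Fast exact conformalization of the lasso using piecewise linear homotopy. *Biometrika*, 2019.

[7] E. Ndiaye. Stable conformal prediction sets. *ICML*, 2022.

[8] E. Ndiaye, T. Le, O. Fercoq, J. Salmon and I. Takeuchi. Safe grid search with optimal complexity. *ICML*, 2019.

[9] E. Ndiaye and I. Takeuchi. Computing full conformal prediction set with approximate homotopy. *NeurIPS*, 2019. arXiv:1909.09365.

[10] E. Ndiaye and I. Takeuchi. Root-finding approaches for computing conformal prediction set. arXiv:2104.06648, 2021.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] I. Nouretdinov, T. Melluish and V. Vovk. Ridge regression confidence machine. *ICML*, 2001.

[13] D. L. Razafindrakoto, A. Celisse and J. Lacaille. Approximate full conformal prediction in an RKHS. arXiv:2601.13102, 2026.

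[14] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[15] L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. arXiv:1403.4699, 2014.

## 6 Appendix

### 6.1 Proofs

Lemmas 1 and 2 and Proposition 1 were proved in the text.

**Proof of Proposition 2.** Write $U_i=R_i(y_{n+1})$ and

$$
B=\big\{j\in[n+1]:\ \#\{i:U_i\ge U_j\}\le\alpha(n+1)\big\}.
$$

If $B$ is nonempty, choose $j\in B$ with the smallest score. Then $B\subset\{i:U_i\ge U_j\}$, so $|B|\le\alpha(n+1)$. By symmetry the scores are exchangeable, so all indices are equally likely to lie in $B$. Therefore

$$
\mathbb P\big(y_{n+1}\notin\Gamma^{(\alpha,\epsilon)}\big)=\mathbb P(n+1\in B)=\frac{\mathbb E|B|}{n+1}\le\alpha. \qquad\blacksquare
$$

**Proof of Proposition 3.** By (6), for every $i\in[n+1]$,

$$
R_i\ge R_{n+1}+\tau\ \Longrightarrow\ \hat R_i\ge\hat R_{n+1}\ \Longrightarrow\ R_i\ge R_{n+1}-\tau .
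$$

Counting indices gives the inequalities, and hence the inclusions.

Lemma 2 with $\epsilon=0$ shows that all minimizers have the same scores. Since $P_{y_{n+1}}$ does not depend on the order of the observations, the exact scores are symmetric. Proposition 2 gives coverage for $\hat\Gamma^{(\alpha)}$, and therefore for the larger set $\overline\Gamma^{(\alpha,\epsilon)}$. $\blacksquare$

This completes the proof of the main result. The remaining subsections are complements.

### 6.2 The Sharp Margin

Unequal weights improve the constant. For $t\in(0,1)$, write

$$
X\big(t\beta+(1-t)\hat\beta\big)=t\big(X\beta-(1-t)h\big)+(1-t)\big(X\hat\beta+th\big).
$$

The three steps of (5) now give

$$
0\le t\epsilon-t(1-t)\Big(\langle g-\hat g,h\rangle-\tfrac\nu2\|h\|^2\Big).
$$

Take $h=(g-\hat g)/\nu$, divide by $t$, and let $t\to0$. This yields $\|g-\hat g\|^2\le2\nu\epsilon$, with the constant found in [9, 15]. By the argument of (6), Proposition 3 holds with the smaller margin $2\sqrt{\nu\epsilon}$.

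For $\epsilon>0$ and the original margin $\tau$, it follows that $R_i\ge R_{n+1}+\tau$ implies the strict inequality $\hat R_i>\hat R_{n+1}$. The enclosure of [9] therefore also holds for the rank version of $\hat\pi$.

The margin $2\sqrt{\nu\epsilon}$ cannot be reduced. Take the quadratic loss, $n=1$, $X=I_2$, $\lambda\Omega=\|\cdot\|_1$ and $y_1=z=2$. Then $\hat\beta=(1,1)$ and $\hat\pi(z)=1$. For $0<d\le1$, the vector $(1+d,1-d)$ has error $\epsilon=d^2$ and scores $(1-d,1+d)$. Any nonnegative margin below $2d$ would give $\overline\pi(z,\epsilon)=1/2$.

### 6.3 Details on Practical Computations

Let $Q(z)$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest of $R_1(z),\dots,R_n(z),+\infty$. Then $z\in\overline\Gamma^{(\alpha,\epsilon)}$ exactly when $R_{n+1}(z)\le Q(z)+\tau$.

For the quadratic loss, on a cell where the fit is constant, this condition reads $|z-x_{n+1}^\top\beta|\le Q+\tau$. For interpolated fits the scores are piecewise affine, so within the range the set is again a finite union of intervals.

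Inequality (6) also gives convergence as $\epsilon\to0$. For fixed $z$, we have $\overline\pi(z,\epsilon)=\hat\pi(z)$ once $2\tau$ is smaller than every nonzero $|\hat R_i(z)-\hat R_{n+1}(z)|$. The same holds for $\pi(z,\epsilon)$ if no other exact score equals $\hat R_{n+1}(z)$.

### 6.4 A Symmetric Grid Based Strategy

To apply Proposition 2 with finitely many fits and an arbitrary $\psi$, one can round all the labels, as proposed in [4]. Round each entry of $Y_z$ to the nearest multiple of $\delta=2s_\epsilon/\sqrt{n+1}$. Fit the rounded data with a solver that ignores their order, and compute the scores with the unrounded labels. These scores are symmetric, and the range requires at most $(y_{\max}-y_{\min})/\delta+2$ fits.

Suppose that each fit has gap at most $\epsilon_0$, with $-\lambda\theta$ equal to the gradient of the loss. Each label enters the gap through its own term, so the proof of Proposition 1 applies to each label separately. Undoing the rounding raises the gap by at most

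$$
\tfrac\nu2(n+1)(\delta/2)^2=\epsilon-\epsilon_0 .
$$

The fits are therefore $\epsilon$-solutions for the unrounded data, and Proposition 2 applies to them.
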